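\documentclass[twocolumn]{article}
\usepackage{latexsym,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\def\tr{^\top}
\def\Re{\mathbb R}
\def\E{\mathbb E}
\def\sp{\mathop{\text{\rm span}}}
\def\conv{\mathop{\text{\rm conv}}}
\def\dist{\mathop{\text{\rm dist}}\nolimits}

\title{\rule[.5ex]{\textwidth}{.5pt}
Galerkin Methods for Planning with\\ Only the Optimal Flow in the Span
 \rule[.8ex]{\textwidth}{.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Planning in a Markov decision process is a complementarity problem,
  usually one that is far too large to solve exactly.  A Galerkin
  method works with $k$ basis functions instead, and we would like it
  to succeed whenever their span comes close to the one solution we
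  are looking for.  Gordon~\cite{gordon} proved a guarantee of this
  kind for strongly monotone problems.  However, planning is not
  strongly monotone, and even a basis that represents the optimal
  value function exactly can leave us needing exponentially many
  simulator calls.  We show that the guarantee does hold if the basis
  represents the optimal \emph{flow} (occupancy measure).  With
  horizon $H=1/(1-\gamma)$ and values scaled to $[0,1]$, our method
  makes $\tilde O(kH^3/\epsilon^2)$ simulator calls, and loses at most
  $\epsilon$ plus $H$ times the $\ell_1$ distance from the optimal
  flow to the span.  It assumes nothing about value functions,
  dynamics, or other policies, and after a one-time normalization of
  the basis it runs in polynomial time, independent of the number of
  states.  We also prove matching lower bounds: the approximation
  factor $H$ is exactly optimal, and the number of calls is optimal in
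  $k$, $H$, and $\epsilon$ up to logarithms.  In particular, replacing
  a table by a basis costs two extra powers of the horizon.
\end{abstract}

\section{Background}

\subsection{Definitions}

Throughout, $C$ is the nonnegative orthant of $\Re^n$, and the
projection $\Pi_C$ thresholds each coordinate at zero.  For a set $X$
we write $\dist_1(u,X)=\inf_{y\in X}\|u-y\|_1$.  A basis is a matrix
$\Phi\in\Re^{n\times k}$ of rank $k$; its entries may have either sign.

\begin{definition}[Complementarity problem]
  For an operator $F:C\to\Re^n$, the problem CP$(F,C)$ asks for a
  vector $x$ with
  \[
  x\geq 0\qquad F(x)\geq 0\qquad x\tr F(x)=0
  \]
\end{definition}

A Markov decision process (MDP) has finite sets of states and actions,
rewards $r(s,a)\in[0,1]$, transition probabilities $P(s'\mid s,a)$, an
initial distribution $\nu$, and a discount $\gamma\in[0,1)$.  We let
$n$ be the number of state-action pairs, and $H=1/(1-\gamma)$.  The
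values of a stationary policy $\pi$, scaled to lie in $[0,1]$, are
defined by
\begin{align*}
  q^\pi(s,a)&=\textstyle(1-\gamma)r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)v^\pi(s')\\
  v^\pi(s)&=\textstyle\sum_a\pi(a\mid s)q^\pi(s,a)
\end{align*}
The return of $\pi$ is $J(\pi)=\nu\tr v^\pi$, the best return is
$J^*$, and the \emph{loss} of $\pi$ is $J^*-J(\pi)$.

\begin{definition}[Flow]
  The flow of $\pi$ is the probability vector $\mu^\pi\in\Re^n$ with
  \[
  \mu^\pi(s,a)=(1-\gamma)\sum_{t\geq0}\gamma^t\Pr(s_t=s,\,a_t=a)
  \]
  where $s_0\sim\nu$ and actions are drawn from $\pi$.  An optimal
  flow is the flow of a policy with zero loss.
\end{definition}

A \emph{planner} is given $\Phi$, $\nu$, $\gamma$, and a simulator
(generative model).  A call to the simulator names any pair $(s,a)$,
and returns $r(s,a)$ together with a sample from $P(\cdot\mid s,a)$.
The planner may randomize, and it ends by returning a policy
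$\hat\pi$.  We are interested in bounds on the expected number of
calls that do not depend on $n$.

\subsection{Relationships}

The usual way to write an MDP as a complementarity problem is to take
the optimality conditions of its linear program.  This problem has both
flows and values as variables.  It is linear and monotone, but its
matrix is skew-symmetric, so it is never strongly monotone.

We will use a different formulation, in which the values have been
eliminated.  Each $x\in C$ defines a policy
\[
\pi_x(a\mid s)=x(s,a)\Big/\textstyle\sum_{a'}x(s,a')
\]
which we take to be uniform when the denominator is zero.  Define
\begin{align}
  \label{eq:F}
  [F(x)](s,a)=v^{\pi_x}(s)-q^{\pi_x}(s,a)
\end{align}
The entries of $F(x)$ lie in $[-1,1]$.  The operator is neither
continuous nor monotone in general, but it has the following property.

\begin{lemma}
  \label{lem:identity}
  For all $x\in C$ we have $x\tr F(x)=0$, and for every policy $\pi$,
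  \begin{align}
    \label{eq:identity}
    J(\pi)-J(\pi_x)=H\,F(x)\tr(x-\mu^\pi)
  \end{align}
\end{lemma}
\begin{proof}
  Write $v$ and $q$ for the values of $\pi_x$.  At each state,
  $x(s,\cdot)$ is a multiple of $\pi_x(\cdot\mid s)$, and $v(s)$ is
  the average of $q(s,\cdot)$ under this distribution.  So
  $x\tr F(x)=0$.  Next, $r\tr\mu^\pi=J(\pi)$, and
  \begin{multline*}
  \textstyle\sum_{a'}\mu^\pi(s',a')=(1-\gamma)\nu(s')\\
  \textstyle{}+\gamma\sum_{s,a}\mu^\pi(s,a)P(s'\mid s,a)
  \end{multline*}
  Multiplying by $v(s')$ and summing over $s'$ gives
  \begin{align*}
    -F(x)\tr\mu^\pi&=\textstyle\sum_{s,a}\mu^\pi(s,a)(q(s,a)-v(s))\\
    &=(1-\gamma)J(\pi)-(1-\gamma)\nu\tr v
  \end{align*}
  which is~(\ref{eq:identity}).
\end{proof}

So, $x$ solves CP$(F,C)$ exactly when $F(x)\geq0$, that is, when
$\pi_x$ is optimal from every state.

Equation~(\ref{eq:identity}) is the performance difference lemma of
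Kakade and Langford~\cite{kakade-langford}; Lan~\cite{lan} has used
that lemma as a substitute for monotonicity in the space of policies.
What matters here is that it holds for every $x$ in the orthant,
whether or not $x$ is a flow, and that its right side is affine in the
unknown vector $\mu^\pi$.  As a result we will never have to enforce,
or even test, the flow conservation constraints.

\subsection{Complexity}

The Galerkin methods of Bertsekas~\cite{bertsekas} and
Gordon~\cite{gordon} have errors bounded by how well the basis
represents the true solution.  Both analyses rely on a contraction,
which comes from strong monotonicity.  It is natural to ask whether
planning admits such a bound anyway, at a cost that depends on $k$
instead of $n$.

If the basis represents optimal values, the answer is no: planners may
need exponentially many calls even when the representation is
exact~\cite{weisz21,weisz22}.  Representing the optimal policy is not
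enough either~\cite{kls,li-resets}.

Bases for flows were proposed by Wang et al.~\cite{wang-dual}, and the
closest results to ours concern them.  Abbasi-Yadkori et
al.~\cite{abbasi} add the flow constraints to the objective as a
penalty.  Their method has to evaluate entries of $P\tr\Phi$, which are
sums over the \emph{predecessors} of a state and are not available from
a simulator; its excess loss scales with the square root of the
constraint violation.  Chen et al.~\cite{chen-li-wang} use bases for
both flows and values in a saddle-point problem.  Bas-Serrano and
Neu~\cite{bas-serrano} show that this relaxation can return a bad policy
even when both optimal solutions are represented exactly, and they add
a coherence assumption linking the bases to the dynamics.  Results for
weaker kinds of access also assume more: Zhan et al.~\cite{zhan}
represent both the flow and the values of a regularized problem, and
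Amortila et al.~\cite{amortila} represent density ratios for all
policies as well as optimal values.

We show that, with a simulator, the optimal flow alone is enough, and
we determine the cost.

\begin{theorem}
  \label{thm:main}
  Let $0<\epsilon\leq1/2$ and $\Lambda=\ln(kH/\epsilon)$.  There are
  absolute constants $c_1,c_2>0$ such that the following hold.
  \begin{enumerate}
  \item[(a)] There is a planner that, for any MDP and any basis, makes
    $O(kH^3\Lambda/\epsilon^2)$ calls in expectation and satisfies
    \begin{multline}
      \label{eq:main}
      J(\pi)-\E J(\hat\pi)\\
      \leq H\dist_1(\mu^\pi,\sp(\Phi))+\epsilon
    \end{multline}
    for every policy $\pi$.  After preprocessing that depends only on
    $\Phi$, its expected running time is polynomial in $k$, $H$,
    $1/\epsilon$, and the number of actions.
  \item[(b)] Let $\epsilon\leq1/128$ and $\min(k,H)\geq c_1\Lambda$.
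    If a planner has expected loss at most $\epsilon$ whenever
    $\sp(\Phi)$ contains an optimal flow, then its worst-case expected
    number of calls is at least
    \[
    c_2\,kH^3/(\epsilon^2\Lambda^2)
    \]
    This holds with two actions and known rewards.
  \item[(c)] If a planner as in (b), with $\epsilon=1/64$, may only
    query initial states and states returned by earlier calls, then it
    needs $2^{\Omega(\min(k,H))}$ calls.
  \item[(d)] No planner whose expected number of calls is bounded
    independently of $n$ can satisfy~(\ref{eq:main}) for all
    $\epsilon$ with a smaller factor in place of $H$, even for $k=1$.
  \end{enumerate}
\end{theorem}

Parts (a) and (b) give a minimax cost of $\tilde\Theta(kH^3/\epsilon^2)$
calls.  For a table of $n$ entries, the cost is
$\tilde\Theta(nH/\epsilon^2)$~\cite{azar,li-barrier}.  (For values
scaled to $[0,H]$, these two rates have $H^5$ and $H^3$.)  So, one
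cannot simply substitute $k$ for $n$ in the tabular rate.

The assumption in (b) is weaker than the corresponding assumption
in~\cite{gordon}, applied to the linear formulation.  There the basis
represents a vector with blocks $\mu^*-\alpha y^*$ and $v^*$, where the
slack $y^*$ is an affine function of $v^*$.  If $k$ vectors span this
pair, then $k+1$ vectors, obtained from them by one-step expectations,
span $\mu^*$.

\section{Galerkin method---I}

We begin by showing that Gordon's iteration~\cite{gordon} already works
if we apply it to the operator~(\ref{eq:F}).  Fix a distribution
$\rho>0$ on the $n$ coordinates, let $D$ be the diagonal matrix with
entries $\rho_i$, and write $\|x\|_\rho^2=x\tr D^{-1}x$.  In this norm,
projection onto $C$ is still thresholding; let $\Pi_\Phi$ be projection
onto $\sp(\Phi)$.  Starting from $z^{(0)}=0$, the iteration is
\begin{align}
  \label{eq:gordon1}
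  x^{(t)}&=\Pi_C(z^{(t)})\\
  \label{eq:gordon2}
  z^{(t+1)}&=\Pi_\Phi(x^{(t)}-\alpha DF(x^{(t)}))
\end{align}
For an MDP this is a relative of regret matching$^+$~\cite{tammelin}
in which the regrets are refit by regression, as in Waugh et
al.~\cite{waugh}.  It is not a contraction, but we can bound its
average performance.

\begin{lemma}
  \label{lem:gordon}
  Let $F:C\to[-1,1]^n$ be arbitrary, let $u\in C$, and let
  $d=\|u-\Pi_\Phi u\|_\rho$.  Then
  \begin{multline*}
  \frac1T\sum_{t=0}^{T-1}F(x^{(t)})\tr(x^{(t)}-u)\\
  \leq\frac{\|u\|_\rho^2}{2\alpha T}+\frac{d^2}{2\alpha}+\frac\alpha2
  \end{multline*}
\end{lemma}
\begin{proof}
  Write $p=\Pi_\Phi u$ and $e_t=F(x^{(t)})\tr(x^{(t)}-u)$.  We have
  \begin{align*}
    \|z^{(t+1)}-p\|_\rho^2&\leq\|x^{(t)}-\alpha DF(x^{(t)})-u\|_\rho^2\\
    &\leq\|x^{(t)}-u\|_\rho^2-2\alpha e_t+\alpha^2\\
    &\leq\|z^{(t)}-u\|_\rho^2-2\alpha e_t+\alpha^2\\
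    &=\|z^{(t)}-p\|_\rho^2+d^2-2\alpha e_t+\alpha^2
  \end{align*}
  The first and third lines hold because projections are nonexpansive.
  The second uses $\|DF(x)\|_\rho\leq1$, and the last uses
  $z^{(t)}\in\sp(\Phi)$.  Now sum over $t$, and use
  $\|p\|_\rho\leq\|u\|_\rho$.
\end{proof}

Taking $u$ to be an optimal flow and $\alpha=d+T^{-1/2}$,
Lemma~\ref{lem:identity} shows that the average loss of the policies
$\pi_{x^{(t)}}$ is at most $Hd+O(T^{-1/2})$.  This is a bound of the
form we want, with three defects.  Each step evaluates all $n$ entries
of $F$; the step size depends on the unknown $d$; and $d$ is never
smaller than the $\ell_1$ distance, and can be arbitrarily larger.  We
remove all three in the next section.

\section{Galerkin method---II}

Our second method also keeps $z$ in the span and obtains $x$ by
thresholding.  It differs in two ways: it samples one coordinate of $F$
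per step, and it replaces the projection $\Pi_\Phi$ with a
multiplicative update.  Until Section~\ref{sec:planning}, $F$ is any
operator from $C$ to $[-1,1]^n$.  We access it through an oracle that,
given $i$ and a routine for computing entries of $x$, returns a fresh
random number in $[-1,1]$ with mean $[F(x)]_i$.

\subsection{A sampled iteration}

\begin{definition}[Dictionary]
  Vectors $z_1,\ldots,z_m\in\Re^n$, $m\geq2$, form a $B$-dictionary
  for a distribution $\rho$ if, for all $i$ and $j$,
  \[
  |z_{ji}|\leq B\rho_i\qquad\text{and}\qquad
  \textstyle\sum_{i:\rho_i>0} z_{ji}^2/\rho_i\leq B
  \]
\end{definition}

Given a dictionary, let $p^{(1)}$ be the uniform distribution on
$\{1,\ldots,m\}$, and repeat the following for $t=1,\ldots,T$:
\begin{enumerate}
\item Define $z^{(t)}=\sum_jp^{(t)}_jz_j$ and $x^{(t)}=\Pi_C(z^{(t)})$.
\item Draw $i\sim\rho$.  If $z^{(t)}_i\geq0$, let $\xi$ be the oracle's
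  estimate of $[F(x^{(t)})]_i$.  Otherwise let $\xi=-1$.
\item Set $\ell^{(t)}_j=\xi z_{ji}/\rho_i$ and
  $p^{(t+1)}_j\propto p^{(t)}_j\exp(-\alpha\ell^{(t)}_j)$.
\end{enumerate}
The output $\hat x$ is $x^{(t)}$ for a uniformly random $t$.  We never
store $z^{(t)}$ or $x^{(t)}$, but compute their entries on demand.
Step~3 is the exponential weights update with importance sampling, and
we use its standard second-moment analysis~\cite{auer}.  The choice
$\xi=-1$ in Step~2 accounts for the thresholding.

\begin{lemma}
  \label{lem:dict}
  Let $0<\delta\leq1$, $\alpha=\delta/(2B)$, and
  $T=\lceil4B\delta^{-2}\ln m\rceil$.  Then for every $u\in C$,
  \[
  \E\,F(\hat x)\tr(\hat x-u)\leq\dist_1(u,\conv\{z_j\})+\delta
  \]
\end{lemma}
\begin{proof}
  Define $g^{(t)}_i=[F(x^{(t)})]_i$ if $z^{(t)}_i\geq0$, and
  $g^{(t)}_i=-1$ otherwise.  Dropping the superscripts for a moment,
  for any $y\in\conv\{z_j\}$ we have
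  \begin{align}
    F(x)\tr(x-u)&\leq g\tr(z-u)\nonumber\\
    &\leq g\tr(z-y)+\|y-u\|_1\label{eq:clip}
  \end{align}
  The first line holds coordinate by coordinate.  Where $z_i\geq0$ the
  two sides agree; where $z_i<0$ the left side is at most $u_i$ and the
  right side is $|z_i|+u_i$.  The second line uses
  $\|g\|_\infty\leq1$.

  Since $|\alpha\ell^{(t)}_j|\leq1$, and $e^{-w}\leq1-w+w^2$ for
  $|w|\leq1$, the normalizer in Step~3 satisfies
  \begin{multline*}
  \textstyle\ln\sum_jp^{(t)}_je^{-\alpha\ell^{(t)}_j}\\
  \textstyle\leq-\alpha\sum_jp^{(t)}_j\ell^{(t)}_j
  +\alpha^2\sum_jp^{(t)}_j(\ell^{(t)}_j)^2
  \end{multline*}
  Summed over $t$, the left side is at least
  $-\ln m-\alpha\sum_t\ell^{(t)}_{j'}$ for each $j'$, because
  $p^{(T+1)}_{j'}\leq1$.  Given the past, $\ell^{(t)}_j$ has mean
  $z_j\tr g^{(t)}$ and second moment at most $B$.  So, taking
  expectations,
  \[
  \frac1T\sum_{t=1}^T\E\,(z^{(t)}-z_{j'})\tr g^{(t)}
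  \leq\frac{\ln m}{\alpha T}+\alpha B\leq\delta
  \]
  By averaging over $j'$ we can replace $z_{j'}$ with $y$.  Combining
  with~(\ref{eq:clip}) finishes the proof.
\end{proof}

\subsection{From a basis to a dictionary}

To compete with a whole subspace, we need a small dictionary whose
convex hull contains the best approximation to $u$.  To get a cost
linear in $k$, we need $B=O(k)$.  The first step is a change of basis.

\begin{definition}[Balanced basis]
  $\Phi$ is $\kappa$-balanced for a distribution $\rho$ if its $i$th
  row is $\rho_i\phi_i\tr$, where
  \[
  \textstyle\sum_i\rho_i\phi_i\phi_i\tr=I\qquad\|\phi_i\|_2^2\leq\kappa
  \]
\end{definition}

Every $k$-dimensional subspace has a $k$-balanced basis.  Indeed,
Lewis's theorem~\cite{lewis,cohen-peng} says that for a basis with
nonzero rows $a_i\tr$ there are weights $\omega_i>0$, summing to $k$,
such that
\[
\omega_i^2=\textstyle a_i\tr\bigl(\sum_ja_ja_j\tr/\omega_j\bigr)^{-1}a_i
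\]
Put $\rho=\omega/k$, $\Sigma=\sum_ia_ia_i\tr/\rho_i$, and
$\phi_i=\Sigma^{-1/2}a_i/\rho_i$; then $\|\phi_i\|_2^2=k$.  Zero rows
get $\rho_i=0$ and $\phi_i=0$.

Weights that are correct within a constant factor give $\kappa=O(k)$,
and Cohen and Peng~\cite{cohen-peng} compute them in time
$\tilde O(nk^2)$.  This is the preprocessing in
Theorem~\ref{thm:main}.  It plays the role of the QR factorization
in~\cite{gordon}, and it does not involve $F$.  Afterward we only need
to sample from $\rho$ and to look up rows, and we count each of these
as one operation.

\begin{lemma}
  \label{lem:atoms}
  Let $\Phi$ be $\kappa$-balanced, and fix $w$ with $\|\Phi w\|_1\leq2$.
  Draw $i_1,\ldots,i_m$ independently from $\rho$, and write
  $\psi_j=\phi_{i_j}$.  Then the $2m$ vectors $\pm4\Phi\psi_j$ form a
  $16\kappa$-dictionary, and each has $\ell_1$ norm at most
  $4\sqrt\kappa$.  Their convex hull contains $\Phi w$ with probability
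  at least $1-3k\exp(-m/(48\kappa^2))$.
\end{lemma}
\begin{proof}
  The $i$th entry of $\Phi\psi_j$ is $\rho_i\phi_i\tr\psi_j$.  We have
  $|\phi_i\tr\psi_j|\leq\kappa$ and
  $\sum_i\rho_i(\phi_i\tr\psi_j)^2=\|\psi_j\|_2^2\leq\kappa$.  These
  give the dictionary bounds, and Cauchy--Schwarz gives the $\ell_1$
  bound.

  Next,
  \[
  \|w\|_2^2=\textstyle\sum_i\rho_i(\phi_i\tr w)^2
  \leq\sqrt\kappa\,\|w\|_2\,\|\Phi w\|_1
  \]
  so $\|w\|_2\leq2\sqrt\kappa$.  The variables $|\psi_j\tr w|$
  therefore lie in $[0,2\kappa]$, and their mean is
  $\|\Phi w\|_1\leq2$.  By Hoeffding's inequality their average is at
  most 3, except with probability $\exp(-m/(2\kappa^2))$.

  Let $S=\frac1m\sum_j\psi_j\psi_j\tr$.  The matrix Chernoff
  bound~\cite{tropp} states that
  $\Pr(\|S-I\|>\tau)\leq2k\exp(-m\tau^2/(3\kappa))$ for
  $0<\tau\leq1$; we take $\tau=1/(4\sqrt\kappa)$.  When both good
  events occur,
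  \[
  w=\textstyle\frac1m\sum_j(\psi_j\tr S^{-1}w)\,\psi_j
  \]
  and, writing $e=S^{-1}w-w$,
  \begin{align*}
    \textstyle\frac1m\sum_j|\psi_j\tr S^{-1}w|&\leq3+\sqrt{e\tr Se}\\
    &=3+\|S^{-1/2}(I-S)w\|_2\\
    &\leq3+\sqrt{4/3}\;\tau\|w\|_2<4
  \end{align*}
  So $w$ is in the convex hull of the vectors $\pm4\psi_j$.
\end{proof}

Together, the last two lemmas give an error bound for any bounded
complementarity problem.

\begin{theorem}
  \label{thm:cp}
  Let $\Phi$ be $\kappa$-balanced and $0<\delta\leq1/2$.  With
  $O(\kappa\delta^{-2}\ln(\kappa/\delta))$ oracle calls, and a number
  of other operations polynomial in $\kappa$ and $1/\delta$, we can
  find $\hat w$ such that $\hat x=\Pi_C(\Phi\hat w)$ satisfies
  \[
  \E\,F(\hat x)\tr(\hat x-u)\leq\dist_1(u,\sp(\Phi))+\delta
  \]
  for every $u\in C$ with $\|u\|_1\leq1$.
\end{theorem}
\begin{proof}
  Draw the dictionary of Lemma~\ref{lem:atoms} with
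  $m=\lceil48\kappa^2\ln(30k\sqrt\kappa/\delta)\rceil$, and apply
  Lemma~\ref{lem:dict} with accuracy $\delta/2$.  We keep
  $z^{(t)}=\Phi w^{(t)}$ as its coefficient vector, so a step takes
  $O(mk)$ operations and an entry of $x^{(t)}$ takes $O(k)$.

  Let $\Phi w$ be a closest point to $u$ in $\ell_1$.  It is at least
  as close as $0$ is, so $\|\Phi w\|_1\leq2$.  If $\Phi w$ is in the
  convex hull of the dictionary, the conditional expectation is at most
  $\dist_1(u,\sp(\Phi))+\delta/2$.  The other case has probability at
  most $\delta/(10\sqrt\kappa)$, and there
  $F(\hat x)\tr(\hat x-u)\leq\|\hat x\|_1+1\leq5\sqrt\kappa$.
\end{proof}

\subsection{Planning}
\label{sec:planning}

It remains to build the oracle for the operator~(\ref{eq:F}) from a
simulator.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  Given $x$ and $(s,a)$, toss a fair coin.  Start at $s$, taking the
  first action from $\pi_x$ on heads and taking $a$ on tails, and then
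  follow $\pi_x$.  After each call stop with probability $1-\gamma$,
  and let $Y$ be the last reward seen.  The mean of $Y$ is
  $v^{\pi_x}(s)$ on heads and $q^{\pi_x}(s,a)$ on tails.  Return $2Y-1$
  on heads and $1-2Y$ on tails.  The result lies in $[-1,1]$ and has
  mean $[F(x)](s,a)$.

  This oracle makes $H$ simulator calls in expectation, and each step
  of $\pi_x$ reads one entry of $x$ per action.  Now apply
  Theorem~\ref{thm:cp} with $\kappa=O(k)$, $\delta=\epsilon/H$, and
  $u=\mu^\pi$, and return $\hat\pi=\pi_{\hat x}$.
  Lemma~\ref{lem:identity} gives~(\ref{eq:main}).
\end{proof}

It is useful to compare this planner with the saddle-point methods.
Those test flow conservation against a fixed basis of value functions,
and they fail when the violation is invisible to that basis.  Our
planner in effect tests against $v^{\pi_x}$, which is the one function
that matters and which we can sample without representing it.  (Neu and
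Okolo~\cite{neu-okolo} use the values of the current policy as a
comparator in their analysis, and so need a basis that approximates
them.)

The planner never uses $\nu$, so~(\ref{eq:main}) holds for all initial
distributions at once.  It also needs only the ability to start a
trajectory from a state drawn according to $\rho$, as in the restart
model of~\cite{kakade-langford}.  Finally, we can skip
Lemma~\ref{lem:atoms} and use a nonlinear family of flows directly:

\begin{corollary}
  Let $z_1,\ldots,z_m$ be probability vectors with $z_j\leq B\rho$ for
  all $j$, where $m\geq2$.  Then $O(BH^3\epsilon^{-2}\ln m)$ calls
  suffice in expectation to ensure, for every $\pi$,
  \[
  J(\pi)-\E J(\hat\pi)\leq H\dist_1(\mu^\pi,\conv\{z_j\})+\epsilon
  \]
\end{corollary}
\begin{proof}
  These vectors form a $B$-dictionary.  Use Lemma~\ref{lem:dict} with
  $\delta=\epsilon/H$ and the oracle above.
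\end{proof}

Here the running time is linear in $m$, although the number of calls is
logarithmic.  One special case needs no preprocessing at all: if the
optimal flow is a mixture of $k$ given distributions, as
in~\cite{chen-li-wang,bas-serrano}, we can take $\rho$ to be their
average and $B=m=k$.

\section{Lower bounds}

The planner above spends a whole trajectory, of length $H$, on each
noisy observation of an entry of $F$, and it needs accuracy
$\epsilon/H$ in each of $k$ directions.  Tabular planners do better,
since they store values and so share work between trajectories.  We now
show that with a basis, essentially no sharing is possible.

Like the constructions in~\cite{kls}, ours hides bad states among a
huge number of states that look alike.  The new difficulty is to get
the exact polynomial rate.  We must rule out planners that use the part
of the solution they have already learned to amplify the signal from
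the rest.

\subsection{A hard family}

Let $G=\lfloor(k-1)/2\rfloor$, $L=\lfloor H/2\rfloor$, and
$0<\Delta\leq1/4$.  Let $M$ be a large integer; all $o(1)$ terms refer
to $M\to\infty$ with the other parameters fixed.  The MDP has layers
$h=0,\ldots,2L-1$ of $N=2GM^2$ states each, followed by two absorbing
states, \emph{win} and \emph{lose}.  The actions are 0 and 1.  The
reward is 1 at \emph{win} and 0 elsewhere, and $\nu$ is uniform on
layer 0.  Each layer is divided into $G$ publicly known \emph{groups}
of equal size, numbered $1,\ldots,G$.

The transitions are hidden.  We choose them at random, once, making all
of the following choices uniformly and independently.
\begin{itemize}
\item Choose $\sigma\in\{0,1\}^G$.  At a state of group $j$ in a layer
  $h<L$, action $\sigma_j$ is \emph{right} and the other is
  \emph{wrong}.
\item In each layer $h\leq L$, assign \emph{labels}
  $\lambda(s)\in\{0,\ldots,L\}$ so that each label below $L$ goes to
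  exactly $M$ states.  The average label in a layer is
  $\bar\lambda=L-o(1)$.
\item For $h<L$, choose a label-preserving bijection from layer $h$ to
  layer $h+1$; right actions follow it.  For each $s$ in layer $h$,
  choose a state in layer $h+1$ with label $\min(\lambda(s),h)$; the
  wrong action at $s$ leads there.
\item In each layer $h>L$, choose half of the states to be winning and
  the rest losing.  Link consecutive layers by bijections that preserve
  this status; both actions follow them.  From layer $2L-1$, winning
  states go to \emph{win} and losing states go to \emph{lose}.
\end{itemize}
Only the transitions from layer $L$ are stochastic.  From a state with
label $\lambda$, either action leads to a uniformly random winning
state of layer $L+1$ with probability
\begin{align}
  \label{eq:p}
  \tfrac12+\Delta(\lambda-\bar\lambda)/L
\end{align}
and otherwise to a uniformly random losing state.

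So, a label records when the first mistake was made, a later mistake is
slightly better than an earlier one, and it takes $L$ more steps to see
the outcome.

\begin{lemma}
  \label{lem:family}
  There is a basis of $k$ columns, independent of the hidden choices,
  whose span contains an optimal flow.  If a policy takes only right
  actions in its first $b\leq L/2$ steps with probability $\theta$,
  then its loss is at least $\Delta(1-\theta)/8-o(1)$.
\end{lemma}
\begin{proof}
  A policy's return is $\gamma^{2L}$ times its probability of winning.
  Labels never increase, so it is optimal to take right actions in
  layers $h<L$ and action 0 elsewhere.  Under this policy the state is
  uniform in each layer up to $L$.  The average of~(\ref{eq:p}) is
  $\frac12$, so the state is also uniform in each later layer, and
  uniform on the two absorbing states.

  For each group $j$ and action $a$, take a column with entry
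  $(1-\gamma)\gamma^h/N$ at $(s,a)$ for each $s$ of group $j$ in each
  layer $h<L$, and zero elsewhere.  Take one more column for the flow
  in the later layers and absorbing states.  The optimal flow is the
  sum of this last column and the columns $(j,\sigma_j)$.  If $k$ is
  even, add any further independent column.

  For the second claim, a mistake in the first $b$ steps leaves a label
  of at most $L/2$.  So the expected label in layer $L$ is at most
  $L-(1-\theta)L/2$, compared with $\bar\lambda$ for the optimal
  policy.  The bound follows from~(\ref{eq:p}) and
  $\gamma^{2L}\geq(1-1/H)^H\geq1/4$.
\end{proof}

\subsection{A game on a forest}

When $M$ is large, a planner almost never reaches the same state by two
routes, and what it explores is a forest.  We describe this limit as a
game.  The secret $\sigma$ is uniform as before.  Each node has a
public layer, a public group, and a hidden label.  The player has three
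moves:
\begin{itemize}
\item Create a root, with any layer $h\leq L$ and any group.  Its label
  is $L$.
\item At a node in a layer $h<L$, take an action not yet taken there.
  This creates a child in layer $h+1$ with a fresh uniform group.  If
  the parent's label is $\lambda$, the child's is $\lambda$ for the
  right action and $\min(\lambda,h)$ for the wrong one.
\item At a node in layer $L$ with label $\lambda$, observe a fresh
  \emph{flip} of a coin with mean
  $f(\lambda)=\frac12-\Delta(L-\lambda)/L$.
\end{itemize}

\begin{lemma}
  \label{lem:couple}
  Fix $T_1$.  Any procedure that makes at most $T_1$ calls to the
  random MDP can be imitated by a player, so that the joint law of
  $\sigma$ and the sequence of calls and answers changes by $o(1)$ in
  total variation, uniformly over procedures.  The player creates at
  most $2T_1$ nodes, and uses at most one flip for every $L$ calls in
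  layers $h\geq L$.
\end{lemma}
\begin{proof}
  Call a state \emph{seen} once it has appeared in a call or an answer;
  at most $2T_1$ states are ever seen.  Condition on $\sigma$, the
  transitions observed so far, and the labels or statuses of the seen
  states.  The unseen states within each layer remain exchangeable.

  If the procedure names an unseen state in a layer $h\leq L$, its
  label is $L$ except with probability $LM/(N-2T_1)=o(1)$.  If it names
  one in a later layer, that state is winning with probability
  $\frac12+o(1)$.

  Now consider a call that leads to a nonabsorbing state, and whose
  answer is not determined by an earlier call.  Given all the labels
  and statuses, including those of the answer, the answer is uniform
  over a set of at least $M-T_1$ states.  So it is unseen with
  probability $1-o(1)$.  In that case, by exchangeability, it is
  uniform over the unseen states of its layer, whatever its label or
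  status.  In particular its group is uniform up to $o(1)$.

  The player therefore keeps one node for each seen state in layers
  $h\leq L$, and invents the names of new states uniformly among the
  unseen members of the appropriate group.  In the later layers the
  calls trace out disjoint chains.  The player invents the names along
  each chain, and needs to decide its status only when the chain
  reaches an absorbing state.  If the chain began at a node in layer
  $L$, this takes $L$ calls, and the player uses one flip at that node;
  its mean differs from~(\ref{eq:p}) by $o(1)$.  For any other chain
  the player tosses a fair coin.  Adding the errors over $T_1$ calls
  gives the claim.
\end{proof}

Fix a length $b$.  Call a node \emph{marked} if its depth below its
root is a positive multiple of $b$, and all actions on the path from
the root are right.  A good policy produces many marked nodes; the next
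lemma says that producing them is expensive.

The idea is to tell the player which nodes are marked.  It then knows
every label in layer $L$ to within $b$, so that each flip carries little
information, however much it has already learned about $\sigma$.  The
marks themselves do carry information, but each one costs only a
logarithmic number of bits to describe, while certifying about $b$ bits
of $\sigma$.

\begin{lemma}
  \label{lem:game}
  Let $b\geq81$, $R\geq1$, and $W=R(b-1)\leq G/32$.  Suppose a player
  creates at most $U$ nodes and uses at most $Q$ flips, where
  \[
  U\leq2^{(b-1)/8}\qquad Q\leq\frac{WL^2}{70\Delta^2b^2}
  \]
  Then it creates $R$ marked nodes with probability at most $1/16$.
\end{lemma}
\begin{proof}
  We may assume that the player is deterministic.  We tell it whether
  each new node is marked, and we stop the game at the $R$th mark.  The
  \emph{block} of a marked node consists of the last $b$ edges of the
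  path to it.  Each tree has only one path of right actions, so the $R$
  blocks have $W$ distinct interior nodes, none of them a root.

  \emph{The blocks meet many groups.}  Draw the groups in advance, for
  all nonroot nodes of $U$ infinite binary trees, and use the $i$th
  tree for the $i$th root.  Any possible collection of $R$ blocks can
  be described by a list of $R$ pairs, each a tree and a string of $b$
  actions, where strings for the same tree are joined in order starting
  from the root.  Since $U^R\leq2^{W/8}$ and $Rb\leq9W/8$, there are at
  most $(U2^b)^R\leq2^{5W/4}$ lists.

  For a fixed list, the $W$ interior groups are independent and
  uniform.  If fewer than $W/2$ are distinct, then more than $W/2$ of
  them repeat an earlier one.  This has probability at most
  $2^W(W/G)^{W/2}\leq2^{-3W/2}$.  So, except with probability
  $2^{-W/4}$, the interior nodes of every list meet at least $W/2$
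  groups.

  \emph{A reference game.}  Number the nodes in order of creation, and
  fix a set $I\subseteq\{1,\ldots,U\}$ of size $R$.  Let $E_I$ be the
  event that the first $R$ marked nodes are those numbered by $I$, and
  that the interiors of their blocks meet at least $W/2$ groups.

  In the reference game for $I$, we announce a mark exactly at the
  nodes numbered by $I$, truthfully or not, and stop at the last of
  them.  For a node $s$, let $h(s)$ be the layer of the last announced
  mark on the path to $s$ (including $s$ itself), or the layer of its
  root if there is none.  We answer a flip at $s$ with a coin of mean
  $f(h(s))$.

  The transcript of the reference game is independent of $\sigma$.
  Given the transcript, $E_I$ requires $\sigma$ to take prescribed
  values on at least $W/2$ groups.  So,
  \begin{align}
    \label{eq:ref}
    \textstyle\Pr_{\rm ref}(E_I)\leq2^{-W/2}
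  \end{align}

  \emph{Comparing the games.}  On $E_I$ the announcements are truthful,
  and so every flipped node satisfies
  \begin{align}
    \label{eq:window}
    h(s)\leq\lambda(s)\leq h(s)+b
  \end{align}
  The first inequality holds because the path to $s$ has no mistake
  before layer $h(s)$.  The second is trivial if $h(s)+b>L$; otherwise
  the path's node in layer $h(s)+b$ is unmarked, so a mistake occurred
  before that layer.

  Let $\tilde\lambda(s)$ be $\lambda(s)$ clipped to the
  interval~(\ref{eq:window}).  Let $Z$ be the product, over the flips
  of the reference game, of the likelihood ratio of a coin with mean
  $f(\tilde\lambda(s))$ to one with mean $f(h(s))$.  Fix $\sigma$ and
  the groups.  A sequence of flip outcomes produces $E_I$ in one game
  if and only if it does in the other, and then the ratio of its two
  probabilities is $Z$.  Hence $\Pr(E_I)=\E_{\rm ref}[Z\mathbf 1_{E_I}]$.

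  All the means lie in $[\frac14,\frac12]$.  So, given $\sigma$ and the
  past, each factor of $Z$ has second moment
  \[
  1+\frac{(f(\tilde\lambda(s))-f(h(s)))^2}{f(h(s))(1-f(h(s)))}
  \leq\exp\Bigl(\frac{6\Delta^2b^2}{L^2}\Bigr)
  \]
  There are at most $Q$ factors, so
  $\E_{\rm ref}Z^2\leq e^{6W/70}\leq2^{W/8}$.  By Cauchy--Schwarz
  and~(\ref{eq:ref}), $\Pr(E_I)\leq2^{W/16-W/4}$.

  Finally, there are at most $U^R\leq2^{W/8}$ sets $I$.  The
  probability of $R$ marks is therefore at most
  $2^{-W/4}+2^{-W/16}$, which is at most $1/16$ since $W\geq80$.
\end{proof}

\subsection{The number of calls}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  Suppose a planner has expected loss at most $\epsilon$, and makes at
  most $T_0$ calls in expectation, on every MDP of the hard family for
  every $M$.  We may assume $T_0\leq kH^3/\epsilon^2$.  Take
  \begin{align*}
    \Delta&=32\epsilon\\
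    b&=1+\lceil32\log_2(kH/\epsilon)\rceil\\
    R&=\lfloor G/(32(b-1))\rfloor
  \end{align*}
  For large enough $c_1$ we have $81\leq b\leq L/2$ and $R\geq1$, and
  so $G/64\leq W\leq G/32$.

  Run the planner on the random MDP.  Then test its policy $2R$ times:
  draw a state from $\nu$ and follow $\hat\pi$ for $b$ steps.  A test
  succeeds if all its actions are right.  By Lemma~\ref{lem:family},
  $\epsilon\geq4\epsilon(1-\E\theta)-o(1)$, so each test fails with
  probability at most $\frac14+o(1)$.  By Markov's inequality, at least
  $R$ tests succeed with probability at least $\frac12-o(1)$.

  Abort the planner if it tries to exceed $4T_0$ calls, which has
  probability at most $\frac14$.  With probability $1-o(1)$ all tests
  start at unseen states, and then each success creates a new marked
  node.  So, by Lemma~\ref{lem:couple}, some player creates $R$ marked
  nodes with probability at least $\frac14-o(1)$.  This exceeds $1/16$
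  for large $M$.

  The number of nodes this player creates is at most
  \[
  8T_0+4Rb\leq9kH^3/\epsilon^2\leq2^{(b-1)/8}
  \]
  The tests need no flips, so it uses at most $4T_0/L$ of them.
  Lemma~\ref{lem:game} now forces
  \[
  T_0>\frac{WL^3}{280\Delta^2b^2}
  =\Omega\Bigl(\frac{kH^3}{\epsilon^2\Lambda^2}\Bigr)\qedhere
  \]
\end{proof}

\subsection{Restarts and approximation}

Our planner starts trajectories at states of its own choosing.  A small
change to the hard family shows that this ability is essential.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
  Take $L=\min(\lfloor H/2\rfloor,\lfloor G/32\rfloor)$, which we may
  assume is at least 81.  Replace~(\ref{eq:p}) by
  $\frac12+\frac14(\mathbf 1_{\lambda=L}-\eta)$, where $\eta=1-o(1)$ is
  the fraction of states in a layer that have label $L$.  The average
  is still $\frac12$, so the same basis represents an optimal flow.  A
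  policy that takes $L$ right actions with probability $\theta$ now
  loses at least $(1-\theta)/16-o(1)$.

  Use $b=L$ and $R=1$.  The restriction on the planner means that all
  roots are in layer 0.  So, until the first mark, every node in layer
  $L$ has a label below $L$, and every flip has mean $\frac14$.  If the
  reference game also uses this mean, the proof of
  Lemma~\ref{lem:game} goes through with $Z=1$ and no bound on $Q$.
  Testing the policy as in part (b) then gives
  $8T_0+4L>2^{(L-1)/8}$.
\end{proof}

Last, we show that the factor $H$ in~(\ref{eq:main}) is exact.  The
example uses many actions; note that the number of calls in part (a)
does not depend on how many there are.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
  Take an initial state $s_0$, the absorbing states \emph{win} and
  \emph{lose}, and $A$ actions.  At $s_0$ one action, chosen uniformly
  at random, has reward 1 and leads to \emph{win}.  The others have
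  reward 0 and lead to \emph{lose}.  Then $J^*=1$.

  Let $\Phi$ be the indicator vector of the pair (\emph{win}, action
  1).  An optimal flow puts mass $\gamma$ on this pair and $1-\gamma$
  on the secret action, so its distance from $\sp(\Phi)$ is $1/H$.

  A planner that makes $T_0$ calls in expectation makes more than
  $\sqrt A$ calls with probability at most $T_0/\sqrt A$.  So its
  policy takes the secret action with probability at most
  $(T_0+2)/\sqrt A$.  As $A\to\infty$ its expected loss tends to 1,
  which is $H$ times the distance.
\end{proof}

\end{document}
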